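# Exact Consistency Conditions and Convergence Rates for Constrained Spline Estimators of a Function and Its Derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** A smooth regression function on $[0,1]^d$ can be estimated by minimizing the mean squared residual under a bound $U_n$ on roughness, or by minimizing roughness under a bound $S_n$ on the mean squared residual. Lim (2024) studied consistency when the roughness of the fit stays bounded and obtained a rate for the first estimator under sub-Gaussian errors. Lim also conjectured that the second estimator is consistent whenever $S_n$ tends to the error variance $\sigma^2$. Assuming only a finite variance, we prove matching almost sure upper and lower bounds on the error of each partial derivative. We deduce necessary and sufficient conditions on $U_n$ and $S_n$ for consistency. The conjecture holds for $L_2$ convergence of the function in probability, and fails for derivatives and for uniform convergence. When $S_n=\sigma^2$ and the errors are independent of the design, almost sure uniform convergence holds exactly when they have a finite third absolute moment. We also give a data-based $S_n$ that attains the optimal rates almost surely.

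## 1. Introduction

We study the recovery of a function $f_*$ and its partial derivatives on $\Omega=[0,1]^d$ from independent and identically distributed (iid) observations

$$Y_i=f_*(X_i)+\varepsilon_i,\qquad 1\le i\le n,$$

where $\mathbb E(\varepsilon_i|X_i)=0$ and $\mathbb E(\varepsilon_i^2|X_i)=\sigma^2$. Any other cube reduces to $\Omega$ by rescaling. Fix an integer $m>d/2$, and measure fit and roughness by

$$E_n(f)=\frac1n\sum_{i=1}^n(Y_i-f(X_i))^2,\qquad J(f)=\sum_{|\alpha|=m}\int_{\mathbb R^d}(D^\alpha f)^2 .$$

Let $\mathcal F_m$ be the space of distributions with $J(f)<\infty$. Three estimators are obtained by optimizing over $\mathcal F_m$:

$$\begin{aligned}
&\text{Problem (A):}&&\text{minimize }E_n(f)\ \text{ subject to }J(f)\le U_n,\\
&\text{Problem (B):}&&\text{minimize }J(f)\ \text{ subject to }E_n(f)\le S_n,\\
&\text{Problem (C):}&&\text{minimize }E_n(f)+\lambda J(f).
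\end{aligned}$$

We denote their solutions by $\hat f_n$, $\hat g_n$, and $f_\lambda$.

Lim [15, theorems 1 and 2] gave consistency theorems for $\hat f_n$, $\hat g_n$, and their derivatives of order below $m$, assuming that the roughness of the estimator stays bounded. For sub-Gaussian errors, [15, theorem 3] bounds the empirical $L_2$ error of $\hat f_n$ by $\mathcal O_p(n^{-m/(2m+d)})$.

Problem (B) is attractive because $S_n$ appears to require only an estimate of $\sigma^2$. The motivating application in [15] is the second derivative of an option price. Two questions were left open in [15, section 7.3]: whether $S_n\to\sigma^2$ suffices for consistency, and how fast $\hat g_n$ converges.

We answer both questions and sharpen all three theorems. What matters is the position of $S_n$ relative to the realized noise level. Define

$$\Delta_n=S_n-\frac1n\sum_{i=1}^n\varepsilon_i^2,\qquad \delta_n=\max(-\Delta_n,0),\qquad r_n=n^{-2m/(2m+d)}. \tag{1}$$

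Writing $k=|\alpha|\le m$, our contributions are as follows.

1. We find the exact order of the errors. When $\delta_n$ lies between multiples of $r_n$ and $1/\log n$, the squared $L_2$ error of $D^\alpha\hat g_n$ has order $\delta_n(n\delta_n)^{2k/d}$. Over a corresponding range of $U_n$, that of $D^\alpha\hat f_n$ has order $U_n^{(2k+d)/(2m+d)}n^{-2(m-k)/(2m+d)}$. These bounds hold almost surely (a.s.), for every $f_*$, under a finite variance, and for data-dependent $S_n$ and $U_n$.

2. We characterize consistency for both problems, including derivatives of order $m$. For nonpolynomial $f_*$, the estimators $\hat g_n$ and $D^\alpha\hat g_n$ are both consistent if and only if $S_n\to\sigma^2$ and $n^{2k/(2k+d)}\delta_n\to0$.

3. We settle the case $S_n=\sigma^2$ for errors that are independent of the design and not constant in absolute value. Uniform convergence holds a.s. if and only if $\mathbb E|\varepsilon|^3<\infty$. The function and a derivative of order $k\ge1$ converge a.s. if and only if $2k<d$ and $\mathbb E|\varepsilon|^{2+4k/d}<\infty$. In dimensions one and two, derivative estimation therefore fails even for Gaussian errors of known variance.

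4. We construct an $S_n$ that attains the optimal rate $n^{-(m-k)/(2m+d)}$ a.s. for all $k<m$. It requires no replications and no knowledge of $\sigma^2$ or $J(f_*)$.

### 1.1. Literature Review

Problem (C) is well understood. Cox [7] and Utreras [25] derived its multivariate rates, and Eggermont and LaRiccia [8] proved univariate uniform bounds that allow a random $\lambda$. For kernel ridge regression, Fischer and Steinwart [10] obtained Sobolev norm rates, Mollenhauer et al. [18] treated errors with three or more moments, and Peng [20] recently derived supremum norm bounds. Page and Grünewälder [19] gave upper bounds for a kernel version of Problem (A). We borrow the scale-dependent norms of [8, 25]. These works do not determine which $U_n$ or $S_n$ give consistency.

Problem (B) goes back to Reinsch [22] and amounts to choosing $\lambda$ by the discrepancy principle. Lukas [16] showed that this principle is asymptotically less stable than generalized cross validation. Apart from [15], the closest results are those of Blanchard et al. [3] and Celisse and Wahl [6]. The former prove oracle inequalities in weak and strong norms in a Gaussian sequence model. The latter bound the prediction error of kernel methods for sub-Gaussian errors of known variance. Both exhibit the $n^{-1/2}$ fluctuation of the residual as the obstacle to fast rates, so that observation is not ours. We add two-sided almost sure bounds for each derivative, necessary and sufficient conditions, and exact moment thresholds.

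Rakhlin and Zhai [21], Haas et al. [11], and Karhadkar et al. [12] proved inconsistency of Sobolev-type estimators that interpolate or fit a fixed fraction of the noise. Lemma A.4 is a statement of that kind and uses their device of placing bumps at isolated design points. Our main concern is the case in which the fitted fraction tends to zero.

### 1.2. Organization of This Paper

Section 2 fixes notation, and Section 3 recalls how the three problems are connected. Section 4 contains the main theorems, which Section 5 applies to specific choices of $S_n$. Section 6 lists remaining questions. The proofs are in Appendices A and B.

## 2. Definitions and Preliminaries

We write $\|\cdot\|$ and $\|\cdot\|_\infty$ for the $L_2$ and supremum norms on $\Omega$. Let $\langle f,g\rangle_n=n^{-1}\sum_if(X_i)g(X_i)$, with seminorm $\|\cdot\|_n$, and use the same notation for the error vector. Let $(\cdot,\cdot)_m$ be the bilinear form of $J$. Put $x^+=\max(x,0)$ and

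$$M_n=\max_{i\le n}|\varepsilon_i|,\qquad N_h(g)=\|g\|+h^mJ(g)^{1/2}.$$

Throughout, $k=|\alpha|\le m$, and *eventually* means a.s. for all sufficiently large $n$. The positive constants $c,C$ may depend on $m$, $d$, $f_*$, the law of $(X,\varepsilon)$, and fixed auxiliary parameters such as $\kappa$. They never depend on $n$, $U_n$, $S_n$, or $\lambda$. We write $x\asymp y$ for $cy\le x\le Cy$.

The space $\mathcal F_m$ is a Hilbert space with squared norm $\|f\|^2+J(f)$. Its elements are continuous and belong locally to the Sobolev space $H^m$; see [17]. The data determine $f_*$ only on $\Omega$. We therefore take $f_*$ to be the extension of $f_*|_\Omega$ with the smallest $J$, and set $J_*=J(f_*)$. Then $(f_*,g)_m=0$ whenever $g\in\mathcal F_m$ vanishes on $\Omega$.

For $\mathbf j=(j_1,\dots,j_d)$, divide $\Omega$ into dyadic boxes with sides $2^{-j_1},\dots,2^{-j_d}$. Let $V_{\mathbf j}$ consist of the functions that, on each box, are polynomials of degree below $m$ in each variable. Write $V_j=V_{(j,\dots,j)}$, and let $P_j$ be the $L_2(\Omega)$ projection onto $V_j$. Let $J_Q$ denote $J$ with the integral restricted to $Q$.

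The Bramble–Hilbert lemma [5, chapter 4] gives, for a dyadic cube $Q$ of side $2^{-j}$,

$$\sup_Q|g-P_jg|^2\le C2^{-j(2m-d)}J_Q(g). \tag{2}$$

The Sobolev and interpolation inequalities [1, chapters 4 and 5] give, for $0<h\le1$,

$$\|D^\alpha g\|\le Ch^{-k}N_h(g),\qquad \|g\|_\infty\le Ch^{-d/2}N_h(g). \tag{3}$$

They also bound the Hölder seminorm of exponent $1/4$ on $\Omega$ by $CN_1(g)$.

## 3. Relationships Between Problems (A), (B), and (C)

Suppose that the $X_i$ are distinct and that no nonzero polynomial of degree below $m$ vanishes at all of them. This holds eventually when the design has a density.

Let $f_0$ be the interpolant with the smallest $J$, and let $f_\infty$ be the least squares polynomial of degree below $m$. We set $\hat f_n=f_0$ when $U_n\ge J(f_0)$, and $\hat g_n=f_\infty$ when $S_n\ge E_n(f_\infty)$. In the remaining cases the solutions are unique [15, lemma 1 and proposition 5]. The following facts are standard.

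**Proposition 1.**

i. *The map $\lambda\mapsto E_n(f_\lambda)$ is continuous and nondecreasing on $[0,\infty]$.*

ii. *We have $\hat g_n=f_\lambda$ for some $\lambda\in[0,\infty]$, and $E_n(\hat g_n)=S_n$ unless $\lambda=\infty$.*

iii. *The estimator $\hat f_n$ is the solution of Problem (B) with $S_n=E_n(\hat f_n)$.*

## 4. Consistency and Rates of Convergence

The first two assumptions are in force from now on. The bounds $U_n$ and $S_n$ may be arbitrary nonnegative random variables.

**Assumption 1.** *We have $2m>d$, and $X$ has a density $\tau$ on $\Omega$ with $0<\tau_1\le\tau\le\tau_2<\infty$.*

**Assumption 2.** *We have $f_*\in\mathcal F_m$. The pairs $(X_i,\varepsilon_i)$ are iid copies of $(X,\varepsilon)$, with $\mathbb E(\varepsilon|X)=0$ and $\mathbb E(\varepsilon^2|X)=\sigma^2\in(0,\infty)$.*

The next two are used only for certain lower bounds.

**Assumption 3.** *On $\Omega$, $f_*$ is not a polynomial of degree below $m$.*

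**Assumption 4.** *The error $\varepsilon$ is independent of $X$.*

We begin with the rates. Recall the quantities in (1).

**Theorem 1.** *There is $c_1>0$ such that, for each fixed $\kappa\in(0,1]$, the following hold eventually, simultaneously for all $S_n\ge0$ and $k\le m$.*

i. *If $\kappa r_n\le\delta_n\le c_1/\log n$, then*
$$\|D^\alpha(\hat g_n-f_*)\|^2\asymp\delta_n(n\delta_n)^{2k/d}.$$

ii. *If $-r_n\le\Delta_n\le1$, then*
$$\|D^\alpha(\hat g_n-f_*)\|^2\le C(|\Delta_n|+r_n)^{1-k/m}.$$
*Under Assumption 3, $\|\hat g_n-f_*\|^2\ge c\min(\Delta_n,1)-r_n$ whenever $\Delta_n\ge0$.*

iii. *If $\delta_n\ge c_1/\log n$, then $\|\hat g_n-f_*\|\ge c$ or $\|D^\alpha(\hat g_n-f_*)\|\ge n^{k/d}(\log n)^{-C}$.*

**Theorem 2.** *Fix $\kappa>0$, and let $\bar U_n=n^{2m/d}(\log n)^{-2-2m/d}$. Eventually, simultaneously for $J_*+\kappa\le U_n\le\bar U_n$ and $k\le m$,*

$$\|D^\alpha(\hat f_n-f_*)\|^2\asymp(1+U_n)^{(2k+d)/(2m+d)}\,n^{-2(m-k)/(2m+d)}.$$

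*The upper bound also holds for $J_*\le U_n\le J_*+\kappa$.*

For bounded $U_n$, Theorem 2 gives the rate of [15, corollary 3] almost surely and without sub-Gaussian errors. It also gives Stone's [23] optimal rate for every derivative of order below $m$.

Call an estimator $g_n$ *$\alpha$-consistent* if $\|g_n-f_*\|+\|D^\alpha(g_n-f_*)\|\to0$.

**Theorem 3.** *The following equivalences hold for $0\le k\le m$ with all limits in probability. For $1\le k\le m$, they also hold with all limits almost sure.*

i. *Under Assumption 3, $\hat g_n$ is $\alpha$-consistent if and only if*
$$S_n\to\sigma^2\quad\text{and}\quad n^{2k/(2k+d)}\delta_n\to0.$$
*Assumption 3 is needed only for the necessity of $(S_n-\sigma^2)^+\to0$.*

ii. *The estimator $\hat f_n$ is $\alpha$-consistent if and only if*
$$(J_*-U_n)^+\to0\quad\text{and}\quad n^{-2(m-k)/(2k+d)}(U_n-J_*)^+\to0.$$

Uniform convergence also depends on the largest error.

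**Theorem 4.** *Let $S_n\to\sigma^2$ a.s., and consider the condition*

$$\delta_n(\log n+M_n)\to0\quad\text{a.s.} \tag{4}$$

i. *Under Assumption 4, (4) is necessary for $\|\hat g_n-f_*\|_\infty\to0$ a.s.*

ii. *Condition (4) is sufficient if $\delta_n=O(n^{-\gamma})$ a.s. for some $\gamma>0$. It is also sufficient if $\mathbb E(e^{a|\varepsilon|}|X)$ is bounded for some $a>0$.*

**Remark 1.** The hypotheses of [15, theorems 1 and 2] say that the estimator $g_n$ has bounded roughness and satisfies $\limsup E_n(g_n)\le\sigma^2$. Take $S_n=E_n(g_n)$. By (B.2) below, bounded roughness forces $\delta_n=O(r_n)$. Those hypotheses are therefore a special case of the sufficient conditions in Theorem 4 and, for $k<m$, in Theorem 3.

**Remark 2.** We read the mean squared errors in [15] as expectations over a new point $X$ with the data held fixed. They are then equivalent to our squared norms. Averaging over the data as well can give infinity. For example, take $d=1$, Gaussian errors independent of $X$, and nonrandom $S_n$. On the event $|\varepsilon_1-\varepsilon_2|>2\sqrt{nS_n}+2\|f_*\|_\infty+1$, feasibility forces $|\hat g_n(X_1)-\hat g_n(X_2)|\ge1$. Then $\|\hat g_n'\|^2\ge|X_1-X_2|^{-1}$, which has infinite mean.

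## 5. How to Choose $S_n$

### 5.1. The True Variance

**Corollary 1.** *Let $S_n=\sigma^2$.*

i. *Under Assumption 4, $\|\hat g_n-f_*\|_\infty\to0$ a.s. if and only if $\mathbb E|\varepsilon|^3<\infty$.*

ii. *Suppose that $\varepsilon^2$ is not a.s. constant and $1\le k\le m$. Then $\hat g_n$ is a.s. $\alpha$-consistent if and only if $2k<d$ and $\mathbb E|\varepsilon|^{2+4k/d}<\infty$.*

iii. *If $0<\operatorname{Var}(\varepsilon^2)<\infty$ and $d/2<k\le m$, then for every $K>0$,*
$$\liminf_{n\to\infty}\mathbb P\big(\|D^\alpha(\hat g_n-f_*)\|>K\big)\ge1/2.$$

This resolves the conjecture in [15, section 7.3]. The condition $S_n\to\sigma^2$ gives $L_2$ convergence in probability by Theorem 3, but it gives neither uniform convergence nor convergence of derivatives. By Theorem 4, uniform convergence fails even for Gaussian errors if $S_n=(\sigma^2-1/\log n)^+$.

### 5.2. Sample Variances from Replications

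Suppose that a fixed number $\ell\ge2$ of conditionally iid responses is observed at each $X_i$, and that Problem (B) is applied to their means. The rule in [15, equation (14)] takes $S_n$ to be the average of the $n$ sample variances, divided by $\ell$.

**Corollary 2.** *Let $1\le k\le m$. With this rule, $\hat g_n$ is $\alpha$-consistent, in probability or a.s., if and only if $2k<d$. If $n^{-1/2}\log n$ is added to $S_n$, then a.s. $\hat g_n$ converges uniformly and is $\alpha$-consistent for every $k\le m$.*

### 5.3. A Rate-Optimal Choice

By Theorem 1, the optimal rate calls for $|\Delta_n|=O(r_n)$, and $r_n=o(n^{-1/2})$. Knowing $\sigma^2$ does not give this precision. A residual sum of squares does, because it contains the same realized errors.

**Theorem 5.**

i. *Suppose that Assumption 3 holds and $0<\operatorname{Var}(\varepsilon^2)<\infty$. For every nonrandom sequence $S_n$,*
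$$\lim_{\eta\downarrow0}\limsup_{n\to\infty}\mathbb P\big(\|\hat g_n-f_*\|\le\eta n^{-1/4}\big)=0.$$

ii. *Let $j=\lceil(\log_2n)/(2m+d)\rceil$ and $S_n=\min_{q\in V_j}E_n(q)$. Then $\|\hat g_n-f_*\|_\infty\to0$ a.s., and eventually*
$$\|D^\alpha(\hat g_n-f_*)\|\le Cn^{-(m-k)/(2m+d)}\qquad\text{for all }k\le m.$$

## 6. Conclusions

The accuracy of both constrained estimators is governed by how far their mean squared residual lies from the realized noise level. Falling below that level is much more harmful to derivatives than exceeding it. Two questions remain.

### 6.1. Almost Sure Convergence of the Function

For $k=0$, Theorem 3 is proved in probability. Theorem 1 gives almost sure convergence when $S_n\to\sigma^2$ and $\delta_n\le c_1/\log n$. We do not know whether the second restriction can be dropped under a finite variance alone.

### 6.2. Uniform Convergence When $\delta_n$ Decays Slowly

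Theorem 4 gives only a necessary condition when the errors have no exponential moment and $\delta_n$ decays more slowly than every power of $n$. An exact criterion in this range may involve several of the largest errors.

## Appendix A. Proofs of Proposition 1 and Auxiliary Lemmas

**Proof of Proposition 1.** The smallest $J$ among interpolants of $z\in\mathbb R^n$ is a positive semidefinite form $z^TBz$. Its null space consists of the values of polynomials of degree below $m$. The fitted vector of $f_\lambda$ is $(I+n\lambda B)^{-1}Y$, and diagonalizing $B$ gives (i).

If $0<S_n<E_n(f_\infty)$, choose $\lambda$ with $E_n(f_\lambda)=S_n$. Minimality in Problem (C) gives $J(f)\ge J(f_\lambda)$ for each feasible $f$. This proves (ii), since the other cases are immediate. Part (iii) is [15, proposition 5(i)] when $U_n<J(f_0)$, and follows from our convention otherwise. $\square$

We use the following notation:

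$$\Gamma(u)=E_n(f_*)-E_n(f_*+u)=2\langle\varepsilon,u\rangle_n-\|u\|_n^2,$$

$$h_\theta=(n\theta)^{-1/d},\qquad \Lambda(\theta)=\theta h_\theta^{-2m}=(\theta/r_n)^{(2m+d)/d}.$$

The function $f_*+u$ is feasible for Problem (B) exactly when $\Gamma(u)\ge-\Delta_n$. Also, $\Gamma(tu)\ge t\Gamma(u)$ for $0\le t\le1$.

Put $e_\lambda=f_\lambda-f_*$ and $\theta_\lambda=(n\lambda^{d/(2m)})^{-1}$. Then $\lambda=h_{\theta_\lambda}^{2m}$, and $\theta_\lambda\ge r_n$ if and only if $\lambda\le r_n$. With $[f,g]_\lambda=\langle f,g\rangle_n+\lambda(f,g)_m$, the first-order condition for $0\le\lambda<\infty$ is

$$[e_\lambda,\phi]_\lambda=\langle\varepsilon,\phi\rangle_n-\lambda(f_*,\phi)_m,\qquad\phi\in\mathcal F_m. \tag{A.1}$$

We use $\|\varepsilon\|_n^2\to\sigma^2$ a.s. without comment. The named concentration inequalities can be found in [4].

Fix $s\ge2$ so that every polynomial $q$ of coordinate degrees below $m$ on a cube satisfies $|q|\ge\frac12\max|q|$ throughout one of its $2^{sd}$ congruent subcubes. Such an $s$ exists by equivalence of norms in finite dimensions. Call a dyadic cube $Q$ *full* if each of these subcubes $Q'$ contains at least $\tau_1n|Q'|/2$ design points. Chernoff's inequality gives

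$$\mathbb P(Q\text{ is not full, or contains more than }2\tau_2n|Q|\text{ points})\le Ce^{-cn|Q|}. \tag{A.2}$$

**Lemma A.1.** *If $Q$ is full and has side $h$, then*

$$\sup_Qg^2\le Ch^{-d}\Big\{\frac1n\sum_{X_i\in Q}g(X_i)^2+h^{2m}J_Q(g)\Big\},\qquad g\in\mathcal F_m. \tag{A.3}$$

*For polynomials of coordinate degrees below $m$, this holds without the last term. There is $C_0$ such that, eventually, every dyadic $Q$ with $n|Q|\ge C_0\log n$ is full and contains at most $2\tau_2n|Q|$ points. On this event,*

$$\|g\|_n+h^mJ(g)^{1/2}\asymp N_h(g)\quad\text{for }g\in\mathcal F_m,\ h\le1,\ nh^d\ge2^dC_0\log n. \tag{A.4}$$

**Proof.** For a polynomial $q$, average $q^2$ over the design points in a subcube on which $|q|\ge\frac12\max_Q|q|$. For general $g$, do the same with $q=P_jg$, where $2^{-j}=h$, and use (2). This gives (A.3).

The second claim follows from (A.2), a union bound over at most $2n$ cubes, and the Borel–Cantelli lemma.

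For (A.4), use the dyadic cubes with side in $(h/2,h]$. Multiplying (A.3) by $|Q|$ and summing bounds $\|g\|$. Conversely, $\|g\|_n^2\le2\tau_2\sum_Q|Q|\sup_Qg^2$, and (2) gives $|Q|\sup_Qg^2\le C\{\int_Qg^2+h^{2m}J_Q(g)\}$. $\square$

The next lemma drives the lower bounds. It shows that a function can be strongly correlated with the noise only if each of its partial derivatives is large.

**Lemma A.2.** *Eventually, for all $g\in\mathcal F_m$, $k\le m$, $0<\eta\le1$, and $0<h\le\eta^d(\log n)^{-2}$,*

$$|\langle\varepsilon,g\rangle_n|\le C(nh^d)^{-1/2}\big\{\eta^{-d(k+1)}h^k\|D^\alpha g\|+\eta^{1/2}N_h(g)\big\}, \tag{A.5}$$

*where $C$ does not depend on $\eta$ or $h$. In particular, for $h\le(\log n)^{-2}$,*

$$|\langle\varepsilon,g\rangle_n|\le C(nh^d)^{-1/2}N_h(g). \tag{A.6}$$

**Proof.** *Step 1.* Call $\mathbf j$ admissible if $\min_i2^{j_i}\ge(\log n)^2$. Let $\Pi_{\mathbf j}$ be any nonrandom symmetric kernels with $\iint\Pi_{\mathbf j}^2\le C2^{|\mathbf j|}$, and set

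$$Z_{n,\mathbf j}=\sum_{i\ne i'\le n}\varepsilon_i\varepsilon_{i'}\Pi_{\mathbf j}(X_i,X_{i'}).$$

This is a martingale in $n$, and $\mathbb EZ_{n,\mathbf j}^2\le2n^2\sigma^4\tau_2^2\iint\Pi_{\mathbf j}^2$. By Doob's inequality,

$$\mathbb P\Big(\max_{n\le2^{\nu+1}}|Z_{n,\mathbf j}|>t2^{\nu+|\mathbf j|}\Big)\le Ct^{-2}2^{-|\mathbf j|}.$$

The sum over all $\mathbf j$ that are admissible for some $n\ge2^\nu$ is at most $Ct^{-2}\nu^{-2d}$. This is summable in $\nu$, so

$$\sup_{\mathbf j\text{ admissible}}|Z_{n,\mathbf j}|/(n2^{|\mathbf j|})\to0\quad\text{a.s.} \tag{A.7}$$

*Step 2.* Take $\Pi_{\mathbf j}$ to be the kernel of the projection onto $V_{\mathbf j}$. It satisfies $\iint\Pi_{\mathbf j}^2=m^d2^{|\mathbf j|}$ and $\Pi_{\mathbf j}(x,x)\le C2^{|\mathbf j|}$. Moreover,

$$n^2\sup_{q\in V_{\mathbf j},\,\|q\|=1}\langle\varepsilon,q\rangle_n^2=\sum_i\varepsilon_i^2\Pi_{\mathbf j}(X_i,X_i)+Z_{n,\mathbf j}.$$

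Hence, eventually, for all admissible $\mathbf j$,

$$|\langle\varepsilon,q\rangle_n|\le C(2^{|\mathbf j|}/n)^{1/2}\|q\|,\qquad q\in V_{\mathbf j}. \tag{A.8}$$

By (2), $g-P_jg=\sum_{l>j}(P_l-P_{l-1})g$ uniformly, and the $l$th term has norm at most $C2^{-lm}J(g)^{1/2}$. Since $m>d/2$, summing (A.8) gives, for $2^j\ge(\log n)^2$,

$$|\langle\varepsilon,g-P_jg\rangle_n|\le C(2^{jd}/n)^{1/2}2^{-jm}J(g)^{1/2}. \tag{A.9}$$

*Step 3.* Let $2^{-j}$ and $2^{-l}$ be the largest powers of two not exceeding $\eta h$ and $\eta^{-d}h$, respectively. Then $l\le j$ and $2^l\ge(\log n)^2$. Let $P_l^{(i)}$ be the univariate level-$l$ projection acting in coordinate $i$, and put $R=\prod_{i=1}^d(I-P_l^{(i)})$.

In one variable, Taylor's formula on each interval shows that $(I-P_l)\varphi=B_a\varphi^{(a)}$ for $0\le a\le m$, where $B_a$ is an operator on $L_2$ with norm at most $C2^{-la}$. Taking tensor products, first for smooth $g$ and then by density, gives

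$$\|Rg\|\le C2^{-lk}\|D^\alpha g\|.$$

Also, $I-R=\sum_iP_l^{(i)}\prod_{i'<i}(I-P_l^{(i')})$. Thus $P_j(I-R)g$ is a sum of $d$ functions of norm at most $\|g\|$, each lying in an admissible $V_{\mathbf j}$ with $|\mathbf j|=j(d-1)+l$.

Apply (A.8) and (A.9) to $g=P_jRg+P_j(I-R)g+(g-P_jg)$. This gives

$$|\langle\varepsilon,g\rangle_n|\le C(2^{jd}/n)^{1/2}\big\{2^{-lk}\|D^\alpha g\|+2^{(l-j)/2}\|g\|+2^{-jm}J(g)^{1/2}\big\}.$$

Substituting the values of $j$ and $l$ and using $m-d/2\ge1/2$ proves (A.5). Taking $k=0$ and $\eta=1$ gives (A.6). $\square$

Let $a_0=\mathbb E\min(\varepsilon^2,1)$, and fix $0<\zeta\le\min\{1/4,a_0/(4d\tau_2)\}$. Choose $\psi\in C_c^\infty((0,1)^d)$ with $0\le\psi\le1$ and $\psi=1$ on $[\zeta,1-\zeta]^d$. For a cube $Q$, let $\psi_Q$ be $\psi$ translated and dilated to $Q$, with the same height.

**Lemma A.3.** *There is $c_1>0$ such that, eventually, the following holds for all $r_n/\log n\le\theta\le c_1/\log n$. Inequalities (A.4) and (A.6) apply with $h=h_\theta$, and some $u\in\mathcal F_m$ satisfies*

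$$\Gamma(u)\ge\theta,\qquad J(u)\le C\Lambda(\theta).$$

**Proof.** Consider the dyadic cubes of side $H\le(\log n)^{-2}$, where $nH^d\ge C_0\log n$. Put

$$z_Q=H^{-d}\langle\varepsilon,\psi_Q\rangle_n,\qquad w=\sum_Qz_Q\psi_Q,\qquad \Xi=\langle\varepsilon,w\rangle_n=H^d\sum_Qz_Q^2.$$

The kernel $H^{-d}\sum_Q\psi_Q(x)\psi_Q(y)$ has squared integral at most $H^{-d}$. By (A.7), uniformly in $H$,

$$nH^d\,\Xi=\frac1n\sum_i\varepsilon_i^2\sum_Q\psi_Q(X_i)^2+o(1).$$

Replacing $\varepsilon_i^2$ by $\min(\varepsilon_i^2,1)$ gives summands in $[0,1]$ with mean at least $a_0-2d\tau_2\zeta\ge a_0/2$. Hoeffding's inequality, applied to the $O(\log n)$ values of $H$, shows that eventually $\Xi\ge c/(nH^d)$. The display also gives $\Xi\le C/(nH^d)$.

The supports are disjoint, so $\|w\|_n^2\le2\tau_2\Xi$ and $J(w)=J(\psi)H^{-2m}\Xi$. Hence $u=w/(2\tau_2)$ satisfies

$$\Gamma(u)\ge\frac{\Xi}{2\tau_2}\ge\frac{c'}{nH^d},\qquad J(u)\le\frac{C}{nH^{2m+d}}.$$

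Take the largest dyadic $H$ with $c'/(nH^d)\ge\theta$, so that $H\asymp h_\theta$. If $c_1$ is small and $n$ is large, both $H$ and $h_\theta$ meet the required restrictions. $\square$

**Lemma A.4.**

i. *Eventually, some $u\in\mathcal F_m$ satisfies $\Gamma(u)\ge\sigma^2/2$ and $J(u)\le Cn^{2m/d}$.*

ii. *For each $\kappa>0$ there is $c>0$ such that, eventually, $\Gamma(e_\lambda)\ge\kappa$ implies $\|e_\lambda\|\ge c$ for all $\lambda\in[0,\infty]$.*

**Proof.** Put $\rho=\eta n^{-1/d}$. Let $\mathcal I$ be the set of $i$ for which the ball $B(X_i,\rho)$ lies in $\Omega$ and contains no other design point. Then $\mathbb P(i\notin\mathcal I)\le C\eta^d+o(1)$.

Moving one point changes $|\mathcal I|$ by at most $2\cdot3^d+1$, because a ball of radius $\rho$ contains at most $3^d$ points that are $\rho$-separated. By McDiarmid's inequality, eventually $n-|\mathcal I|\le C\eta^dn$. Thus, for any $b>0$,

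$$\frac1n\sum_{i\notin\mathcal I}\varepsilon_i^2\le Cb^2\eta^d+\frac1n\sum_i\varepsilon_i^21\{|\varepsilon_i|>b\}.$$

By choosing $b$ large and then $\eta$ small, we can make this eventually smaller than any prescribed $\gamma>0$.

Let $\chi$ be smooth, compactly supported in the open unit ball $B$, and equal to one at the origin. For (i), take $\gamma=\sigma^2/4$ and $u=\sum_{i\in\mathcal I}\varepsilon_i\chi(2(\cdot-X_i)/\rho)$. Then $\Gamma(u)=n^{-1}\sum_{i\in\mathcal I}\varepsilon_i^2$ and $J(u)\le C\rho^{d-2m}\sum_i\varepsilon_i^2$, as required.

For (ii), let $L=(-1)^m\sum_{|\alpha|=m}D^{2\alpha}$. We use the interior elliptic estimate [24, chapter 5, theorem 11.1]

$$\|v\|_{H^m(B/2)}\le C\big(\|Lv\|_{H^{-m}(B)}+\|v\|_{L_2(B)}\big).$$

Suppose that $Lv$ is $a$ times the Dirac mass at the origin. Then $|a|=|\int vL\chi|\le C\|v\|_{L_2(B)}$. The Dirac mass belongs to $H^{-m}(B)$, so the estimate and the Sobolev embedding give $|v(0)|\le C\|v\|_{L_2(B)}$.

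The function $f_\lambda$ minimizes $J$ given its values at the design points. Therefore $Lf_\lambda$ is a combination of Dirac masses at those points. Apply the preceding bound, rescaled, to $f_\lambda-f_*(X_i)$ on the disjoint balls $B(X_i,\rho/2)$, $i\in\mathcal I$. Uniform continuity of $f_*$ gives, uniformly in $\lambda$,

$$\frac1n\sum_{i\in\mathcal I}e_\lambda(X_i)^2\le C\eta^{-d}\|e_\lambda\|^2+o(1).$$

For $i\notin\mathcal I$, use $2\varepsilon_ix-x^2\le\varepsilon_i^2$. It follows that

$$\Gamma(e_\lambda)\le\gamma+C\eta^{-d/2}\|e_\lambda\|+o(1).$$

Taking $\gamma=\kappa/2$ proves (ii). $\square$

**Lemma A.5.**

i. *There are $c_2,C_2>0$ such that, eventually, whenever $\delta_n\ge C_2r_n$, we have $\hat g_n=f_\lambda$ with*
$$\Gamma(e_\lambda)=\delta_n,\qquad\theta_\lambda\ge r_n,\qquad\theta_\lambda\ge c\min(\delta_n,1/\log n).$$
*If also $\delta_n\le c_2/\log n$, then $\theta_\lambda\le C\delta_n$.*

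ii. *For each $\kappa>0$ there is $c>0$ such that, eventually, $\theta_\lambda\ge\kappa$ implies $\Gamma(e_\lambda)\ge c$.*

**Proof.** Comparing $f_\lambda$ with $f_*+tu$ in Problem (C) gives

$$\Gamma(e_\lambda)\ge t\Gamma(u)-2t^2\lambda J(u)-2\lambda J_*,\qquad0\le t\le1. \tag{A.10}$$

If $\theta_\lambda\ge\kappa$, then $\lambda\le(\kappa n)^{-2m/d}$. Taking $u$ from Lemma A.4(i) and a small fixed $t$ proves (ii).

Now let $\theta=\theta_\lambda\in[r_n,c_1/\log n]$ and $h=h_\theta$, so that $\lambda\le r_n\le\theta$. Taking $\phi=e_\lambda$ in (A.1) and using (A.4) and (A.6) gives $N_h(e_\lambda)\le C\theta^{1/2}$. Hence $\Gamma(e_\lambda)\le2\langle\varepsilon,e_\lambda\rangle_n\le C\theta$. On the other hand, (A.10) with $u$ from Lemma A.3 and a small fixed $t$ gives $\Gamma(e_\lambda)\ge c\theta-2J_*r_n$.

Consequently, for some $C_3\ge1$,

$$\theta_\lambda/C_3\le\Gamma(e_\lambda)\le C_3\theta_\lambda\qquad\text{when }C_3r_n\le\theta_\lambda\le c_1/\log n.$$

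By Proposition 1, $\Gamma(e_\lambda)$ is nondecreasing in $\theta_\lambda$. For $\hat g_n=f_\lambda$ it is at least $-\Delta_n$, with equality unless $\theta_\lambda=0$. Part (i) follows with $C_2=2C_3^2$ and $c_2=c_1/(2C_3)$. $\square$

For $0<\lambda<\infty$, split $e_\lambda=\beta_\lambda+v_\lambda$, where $[\beta_\lambda,\phi]_\lambda=-\lambda(f_*,\phi)_m$ and $[v_\lambda,\phi]_\lambda=\langle\varepsilon,\phi\rangle_n$ for all $\phi\in\mathcal F_m$.

**Lemma A.6.**

i. *We have $\sup_{0<\lambda\le r_n}\|\beta_\lambda\|_\infty\to0$ a.s.*

ii. *For $r_n\le\kappa\le1$, with $C$ independent of $\kappa$,*
$$\mathbb E\Big[1\{\Omega\text{ is full}\}\sup_{r_n\le\theta_\lambda\le\kappa}\|v_\lambda\|\Big]\le C\kappa^{1/2}.$$

iii. *Given $t,\gamma>0$, there is $\eta>0$ such that, eventually, $\|v_\lambda\|_\infty\le t$ whenever $r_n\le\theta_\lambda\le\min(n^{-\gamma},\eta/M_n)$. If $\mathbb E(e^{a|\varepsilon|}|X)$ is bounded for some $a>0$, the same holds whenever $r_n\le\theta_\lambda\le\eta/\log n$.*

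**Proof.** *Step 1.* Taking $\phi=\beta_\lambda$ gives $\|\beta_\lambda\|_n^2+\lambda J(\beta_\lambda)\le\lambda J_*$. With $h=h_{r_n}$, (A.4) and (3) then give $\|\beta_\lambda\|_\infty\le Ch^{m-d/2}$. This proves (i).

*Step 2.* Put $\dot v_\lambda=\lambda\,\partial_\lambda v_\lambda$. Differentiation gives $[\dot v_\lambda,\phi]_\lambda=-\lambda(v_\lambda,\phi)_m$. Therefore, for every error vector,

$$[\dot v_\lambda,\dot v_\lambda]_\lambda\le[v_\lambda,v_\lambda]_\lambda\le\|\varepsilon\|_n^2. \tag{A.11}$$

Let $K_\lambda(x)=\sup_{g\ne0}g(x)^2/[g,g]_\lambda$. Each of $v_\lambda(x)$ and $\dot v_\lambda(x)$ has the form $\sum_iw_i\varepsilon_i$, with weights determined by $x$, $\lambda$, and the design. By (A.11),

$$\sum_iw_i^2\le K_\lambda(x)/n. \tag{A.12}$$

*Step 3.* Let $r_n\le\theta_\lambda\le1$ and $h=\lambda^{1/(2m)}$. When $\Omega$ is full, let $\rho(x)$ be the smallest side, at least $h$, of a full dyadic cube containing $x$. By (A.3),

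$$K_\lambda(x)\le Ch^{-d}(\rho(x)/h)^{2m-d}.$$

If $\rho(x)=2H\ge2h$, the cube of side $H$ containing $x$ is not full. Since $nh^d\ge1$, (A.2) bounds the probability of this by $C\exp\{-c(H/h)^d\}$. Summing over dyadic $H$ gives $\mathbb E[1\{\Omega\text{ is full}\}K_\lambda(x)]\le Ch^{-d}$.

By (A.12), the expectations of $\|v_\lambda\|^2$ and $\|\dot v_\lambda\|^2$ on this event are at most $C\theta_\lambda$. Integrating $\partial_\lambda v_\lambda$ from $\lambda=r_n$ bounds the expectation in (ii) by $Cr_n^{1/2}+C\int_{r_n}^\kappa\theta^{-1/2}\,d\theta$. This proves (ii).

*Step 4.* On the range $r_n\le\theta_\lambda\le c_1/\log n$, (A.4) and (A.11) eventually bound $N_1(v_\lambda)$ and $\|\partial_\lambda v_\lambda\|_\infty$ by a power of $n$. Hence there is a nonrandom grid of at most $n^C$ pairs $(x,\lambda)$ that approximates every value $v_\lambda(x)$ within $1/n$. We round $\lambda$ upward, which preserves the upper restrictions on $\theta_\lambda$. By the Borel–Cantelli lemma, it suffices to bound the failure probability at each grid point by $2n^{-A}$, for a sufficiently large fixed $A$.

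Condition on a design satisfying (A.4), fix a grid point, and write $\theta=\theta_\lambda$. By (3), $K_\lambda\le Cn\theta$ on $\Omega$. The weight $w_i$ of $v_\lambda(x)$ is $1/n$ times the reproducing kernel of $[\cdot,\cdot]_\lambda$ at $(x,X_i)$. Therefore

$$\max_i|w_i|\le C\theta,\qquad\sum_iw_i^2\le C\theta.$$

Under the exponential moment condition, Bernstein's inequality bounds the probability of $|v_\lambda(x)|>t/2$ by $2\exp\{-c\min(t,t^2)/\theta\}$. This is at most $2n^{-A}$ when $\theta\le\eta/\log n$ and $\eta$ is small.

For the first assertion of (iii), let $\theta\le n^{-\gamma}$, $b=\eta/\theta$, and $p_i=\mathbb P(|\varepsilon_i|>b\,|X_i)$. We must bound the probability of $\{|v_\lambda(x)|>t/2,\ M_n\le b\}$. If $\sum_ip_i\ge A\log n$, then $M_n\le b$ already has probability at most $n^{-A}$.

Otherwise, let $\mu_i=\mathbb E(\varepsilon_i1\{|\varepsilon_i|\le b\}|X_i)$. The Cauchy–Schwarz inequality gives $\mu_i^2\le\sigma^2p_i$, so for large $n$,

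$$\Big|\sum_iw_i\mu_i\Big|\le C(A\theta\log n)^{1/2}\le t/4.$$

The variables $w_i(\varepsilon_i1\{|\varepsilon_i|\le b\}-\mu_i)$ are independent and centered. They are bounded by $B_0=C\eta$ and have total variance at most $V=Cn^{-\gamma}$. By Bennett's inequality, their sum exceeds $t/4$ in absolute value with probability at most

$$2\{4eV/(B_0t)\}^{t/(4B_0)}.$$

For small fixed $\eta$ and large $n$, this is at most $2n^{-A}$. $\square$

## Appendix B. Proofs of Theorems 1–5 and Corollaries 1 and 2

In each proof, $e$ denotes the estimator under discussion minus $f_*$.

**Proof of Theorem 1.** *Step 1: upper bounds.* Suppose that $\delta_n\le c_1/\log n$. Put $\theta=\max(\delta_n,r_n)$ and $h=h_\theta$. The function $f_*+u$ from Lemma A.3 is feasible and $\Lambda(\theta)\ge1$, so $J(e)\le C\Lambda(\theta)$.

Feasibility of $\hat g_n$ gives $\|e\|_n^2\le\Delta_n^++2\langle\varepsilon,e\rangle_n$. By (A.4) and (A.6), $N_h(e)^2\le C\{\Delta_n^++\theta+\theta^{1/2}N_h(e)\}$. Thus

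$$J(e)\le C\Lambda(\theta),\qquad N_{h_\theta}(e)^2\le C(\theta+\Delta_n^+). \tag{B.1}$$

In case (i), $\theta\asymp\delta_n$, and (3) gives the upper bound. In case (ii), $J(e)\le C$ and $\|e\|^2\le C(|\Delta_n|+r_n)$, and we apply (3) with $h^{2m}=(|\Delta_n|+r_n)/2$.

*Step 2: the lower bound in (i).* Let $h=h_{\delta_n}$. By (B.1), $N_h(e)\le C\delta_n^{1/2}$. For fixed $\eta$ and large $n$, feasibility and (A.5) give

$$\delta_n\le2\langle\varepsilon,e\rangle_n\le C\eta^{-d(k+1)}\delta_n^{1/2}h^k\|D^\alpha e\|+C\eta^{1/2}\delta_n.$$

Choose $\eta$ so that $C\eta^{1/2}\le1/2$. Then $\|D^\alpha e\|\ge c\delta_n^{1/2}h^{-k}$.

*Step 3: the lower bound in (ii).* If $\hat g_n=f_\infty$, Assumption 3 gives $\|e\|\ge c$. Otherwise $\Delta_n=\|e\|_n^2-2\langle\varepsilon,e\rangle_n$. Since $J(e)\le C$, (A.4) and (A.6) with $h=h_{r_n}$ bound this by $C(\|e\|^2+r_n)$.

*Step 4: part (iii).* If $\delta_n\ge\sigma^2/2$, apply Lemma A.4(ii). Otherwise, Lemma A.4(i) supplies a feasible function, so $J(e)\le Cn^{2m/d}$. We may assume that $\|e\|\le1$. Then (A.5) with $h=n^{-1/d}$ and $\eta=(\log n)^{-3}$ gives

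$$c_1/\log n\le C(\log n)^{3d(k+1)}n^{-k/d}\|D^\alpha e\|+C(\log n)^{-3/2},$$

which proves the claim. $\square$

For Problem (A), we define $\Delta_n$ and $\delta_n$ using $S_n=E_n(\hat f_n)$. By Proposition 1(iii), the results for Problem (B) then apply to $\hat f_n$. Note that $\delta_n$ is nondecreasing in $U_n$.

**Proof of Theorem 2.** Let $0\le U\le\bar U_n$ and $\theta=(1+U)^{d/(2m+d)}r_n$. Then $\Lambda(\theta)=1+U$, and $r_n\le\theta\le c_1/\log n$ for large $n$.

If $J(f)\le U$, the function $w=f-f_*$ satisfies $h_\theta^{2m}J(w)\le C\theta$. By (A.4) and (A.6), $\Gamma(w)\le C\theta^{1/2}(\|w\|_n+\theta^{1/2})-\|w\|_n^2$. Hence

$$J(f)\le U\quad\Longrightarrow\quad\Gamma(f-f_*)\le C(1+U)^{d/(2m+d)}r_n. \tag{B.2}$$

If $U\ge J_*+\kappa$, then $(\sqrt U-\sqrt{J_*})^2\ge c(1+U)$. Lemma A.3, applied at a sufficiently small multiple of $\theta$, gives $u$ with $J(f_*+u)\le U$ and $\Gamma(u)\ge c\theta$. Therefore

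$$\delta_n\asymp(1+U_n)^{d/(2m+d)}r_n\qquad\text{for }J_*+\kappa\le U_n\le\bar U_n. \tag{B.3}$$

Substituting into Theorem 1(i) gives the two-sided bound. If $J_*\le U_n\le J_*+\kappa$, feasibility of $f_*$ and (B.2) give $-Cr_n\le\Delta_n\le0$, and the upper bounds of Theorem 1 apply. $\square$

**Proof of Theorem 3.** We first record that if $J(g_n)$ is bounded and $\|g_n-f_*\|\to0$, then

$$J(g_n-f_*)=J(g_n)-J_*+o(1). \tag{B.4}$$

Indeed, $g_n-f_*$ is bounded in $\mathcal F_m$, and its weak limit points vanish on $\Omega$. Hence $(f_*,g_n-f_*)_m\to0$.

Except for sufficiency when $k=0$, the arguments below are pathwise and apply along any subsequence. They therefore also give the statements in probability, by passing to a.s. convergent subsequences. Note that $S_n\to\sigma^2$ is equivalent to $\Delta_n\to0$.

*Step 1: necessity in (i).* Lemma A.4(ii) gives $\delta_n\to0$, and Theorem 1(ii) gives $\Delta_n^+\to0$. This settles $k=0$.

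For $k\ge1$, Theorem 1(iii) forces $\delta_n<c_1/\log n$ for large $n$. Fix $\kappa\in(0,1]$. Along the indices with $\delta_n\ge\kappa r_n$, Theorem 1(i) gives $\delta_n(n\delta_n)^{2k/d}\to0$. At the other indices this quantity is at most $\kappa r_n^{1-k/m}\le\kappa$. It therefore tends to zero, which is the stated condition.

*Step 2: sufficiency in (i) for $k\ge1$.* The condition implies $\delta_n\le c_1/\log n$ for large $n$. Theorem 1 gives $\|e\|\to0$, and also $\|D^\alpha e\|\to0$ if $k<m$.

If $k=m$, apply Lemma A.3 with $\theta=\max(\delta_n,r_n/\log n)=o(r_n)$. It supplies a feasible $f_*+u$ with $J(u)\to0$. Thus $\limsup J(\hat g_n)\le J_*$, and (B.4) gives $J(e)\to0$.

*Step 3: sufficiency in (i) for $k=0$.* Suppose that $\Delta_n\to0$ in probability. On $\{\delta_n\le c_1/\log n\}$, use (B.1). On the complement, fix $\kappa\in(0,1]$. By Lemma A.5, $\hat g_n=f_\lambda$ with $r_n\le\theta_\lambda\le\kappa$, outside an event whose probability tends to zero. Lemma A.6(i) and (ii) give

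$$\limsup_n\mathbb P(\|e\|>t)\le C\kappa^{1/2}/t.$$

Now let $\kappa\downarrow0$.

*Step 4: necessity in (ii).* A subsequence with $U_n\le J_*-\kappa$ would contradict (B.4). Suppose instead that $U_n\ge J_*+\kappa n^{2(m-k)/(2k+d)}$ along a subsequence. For $k\ge1$, (B.3) and monotonicity give $\delta_n\ge cn^{-2k/(2k+d)}$. For $k=0$, take $u$ from Lemma A.4(i). Then $f_*+tu$ is feasible for a small fixed $t$, so $\delta_n\ge t\sigma^2/2$. Either conclusion contradicts Step 1.

*Step 5: sufficiency in (ii).* The first condition provides $t_n\to1$ such that $t_nf_*$ is feasible. Hence $\Delta_n^+\to0$.

For $1\le k<m$, (B.2) gives $n^{2k/(2k+d)}\delta_n\to0$, and Step 2 applies. For $k=m$, we have $U_n\to J_*$ and $\delta_n=O(r_n)$, so (B.1) and (B.4) give the result.

For $k=0$, fix $\kappa\in(0,1]$ and choose $\lambda$ with $\theta_\lambda=\kappa$. Comparing $f_\lambda$ with $\hat f_n$ in Problem (C) gives $\delta_n\le\Gamma(e_\lambda)^++\lambda U_n$, and $\lambda U_n\to0$ in probability. For each $t>0$, Lemmas A.4(ii) and A.6 give

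$$\limsup_n\mathbb P(\Gamma(e_\lambda)\ge t)\le C_t\kappa^{1/2},$$

with $C_t$ independent of $\kappa$. Thus $\delta_n\to0$ in probability, and Step 3 applies. $\square$

**Proof of Theorem 4.** *Step 1: sufficiency.* Along the indices with $\delta_n<C_2r_n$, (B.1) gives $J(e)\le C$ and $\|e\|\to0$. Then (3) gives $\|e\|_\infty\to0$. At all other large indices, (4) and Lemma A.5 give $\hat g_n=f_\lambda$ with $r_n\le\theta_\lambda\le C\delta_n$. Lemma A.6(i) and (iii), with $\gamma/2$ in place of $\gamma$, finish the proof of (ii).

*Step 2: a local inequality.* Let $\hat g_n=f_\lambda$, and let $Q\subset\Omega$ be any cube whose side $H$ satisfies $H^{2m}\ge\lambda$ and $nH^d\ge2^dC_0\log n$. By Lemma A.1, eventually every such cube contains at most $CnH^d$ design points. Integration by parts and the Cauchy–Schwarz inequality give, respectively,

$$|(e,\psi_Q)_m|\le CH^{d-2m}\|e\|_\infty,\qquad|(f_*,\psi_Q)_m|\le CH^{d/2-m}.$$

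Taking $\phi=\psi_Q$ in (A.1), we obtain

$$\Big|\sum_{i\le n}\varepsilon_i\psi_Q(X_i)\Big|\le CnH^d\big(\|e\|_\infty+H^{m-d/2}\big). \tag{B.5}$$

Assume from now on that Assumption 4 holds and $\|e\|_\infty\to0$ a.s. Fix a rational $\kappa\in(0,1)$, and let $K$ be a sufficiently large constant depending on $\kappa$.

*Step 3: $\delta_n\log n\to0$.* We use a block argument in the manner of Erdős and Rényi [9]. Let $H$ be the smallest dyadic side with $nH^d\ge K\log n$, and condition on a design as in Lemma A.1. Each dyadic cube $Q$ of this side contains at most $CK\log n$ points, and at least $\log n$ of them satisfy $\psi_Q=1$.

Choose $a>0$ with $p=\mathbb P(\varepsilon>a)>0$, and $c'\in(0,1)$ with $p^{c'\log n}\ge n^{-1/2}$. In each cube, select $\lfloor c'\log n\rfloor$ points with $\psi_Q=1$. Their errors all exceed $a$ with probability at least $n^{-1/2}$. Independently, by Chebyshev's inequality, the other terms of $\sum_i\varepsilon_i\psi_Q(X_i)$ total at least $-C(K\log n)^{1/2}$ with probability at least $1/2$.

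Different cubes are independent. So, except with probability $\exp(-c\sqrt n/\log n)$, some cube satisfies

$$\sum_i\varepsilon_i\psi_Q(X_i)\ge(ac'/2)\log n.$$

Such a cube therefore exists eventually. If $\delta_n\ge\kappa/\log n$, Lemma A.5(i) gives $\lambda\le H^{2m}$, and (B.5) bounds $\|e\|_\infty$ away from zero. This can happen only finitely often.

*Step 4: $\delta_nM_n\to0$.* By Step 3, we may assume that $\varepsilon$ is unbounded. For each large power of two $b$, let $\iota$ be the first index with $|\varepsilon_\iota|>b$. For each integer $\nu$ with $b^2\le2^\nu\le2^b$, let $Q_{b,\nu}$ be the cube centered at $X_\iota$ with volume $Kb2^{-\nu}\le K/b$. These cubes all lie in $\Omega$ except with probability $Cb^{-1/d}$, which is summable over $b$.

Given $\iota$ and $X_\iota$, the variables

$$T_i=\varepsilon_i1\{|\varepsilon_i|\le2b\}\psi_{Q_{b,\nu}}(X_i),\qquad i\le2^{\nu+1},\ i\ne\iota,$$

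are independent. Each $X_i$ keeps its law and remains independent of $\varepsilon_i$. The errors before $\iota$ are conditioned on $|\varepsilon|\le b$, an event of probability at least $1/2$, and the later errors keep their law.

Since $|\mathbb E(\varepsilon;|\varepsilon|\le x)|\le\sigma^2/x$, the conditional moments satisfy

$$\sum_i|\mathbb ET_i|\le C,\qquad\sum_i\mathbb ET_i^2\le Cb,\qquad\sum_i\mathbb ET_i^4\le Cb\,\mathbb E(\varepsilon^4;|\varepsilon|\le2b).$$

Apply Doob's fourth-moment inequality, and take a union bound over the at most $b$ values of $\nu$. The probability that some partial sum exceeds $b/2$ in absolute value is at most

$$C\big\{b^{-1}+b^{-2}\,\mathbb E(\varepsilon^4;|\varepsilon|\le2b)\big\}.$$

The sum of these bounds over powers of two is at most $C(1+\sigma^2)$. Thus, a.s., neither exception occurs for large $b$.

Suppose that $\delta_nM_n\ge\kappa$ infinitely often. Along these indices $M_n/\log n\to\infty$ by Step 3. Also, $M_n=o(\sqrt n)$ a.s. because the variance is finite. Choose $b$ and $\nu$ with $b<M_n\le2b$ and $2^\nu\le n<2^{\nu+1}$.

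For large $n$, we have $b^2\le2^\nu\le2^b$ and $\iota\le n$. The left side of (B.5) for $Q=Q_{b,\nu}$ is then at least $b/2$, while $Kb\le nH^d\le2Kb$. Moreover, $\delta_n\ge\kappa/(2b)\ge C_2r_n$, so Lemma A.5(i) gives $\lambda\le H^{2m}$. Now (B.5) contradicts $\|e\|_\infty\to0$. $\square$

Corollary 1 needs a large partial sum and a large summand at the same time. Power law crossings of the sum alone were studied by Kesten and Maller [13]. We prove the joint statement using a truncation function of Klass [14] and an argument of Baum et al. [2].

**Lemma B.1.** *Let $\xi,\xi_1,\xi_2,\dots$ be iid and nonnegative with finite mean $\mu$, and put $W_n=\sum_{i\le n}(\xi_i-\mu)$. If $1<p\le2$ and $\mathbb E\xi^p=\infty$, then a.s. there are infinitely many $n$ with both $W_n\ge n^{1/p}$ and $\max_{i\le n}\xi_i\ge n^{1/p}$.*

**Proof.** Let $G(x)=\mathbb E\min(\xi^2/x^2,\xi/x)$ and $F(x)=G(x)+x^{-p}$, with $1/F(0)=0$. The function $F$ is continuous and strictly decreasing. Furthermore, $xF(x)$ is nonincreasing, and $x^2F(x)$ increases to infinity. Hence

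$$\frac{\min(\xi^2/x^2,\xi/x)}{F(x)}\le\frac1{F(\xi)},$$

and the left side tends to zero as $x\to\infty$. If $\mathbb E[1/F(\xi)]$ were finite, dominated convergence would give $G(x)/F(x)\to0$. Then $F(x)\le2x^{-p}$ for large $x$, which would make $\mathbb E\xi^p$ finite. Therefore $\mathbb E[1/F(\xi)]=\infty$.

Define $x_n$ by $nF(x_n)=1/2$, so that $x_n\ge n^{1/p}$. Let

$$A_n=\{\xi_n>5x_n\},\qquad B_n=\{W_{n-1}\ge-2x_n\}.$$

Because $F(x/5)\le25F(x)$, the event $A_n$ contains $\{1/F(\xi_n)>50n\}$. Hence $\sum_n\mathbb P(A_n)=\infty$. Also, $n\mathbb E(\xi-x_n)^+\le x_n/2$ and $n\mathbb E\min(\xi,x_n)^2\le x_n^2/2$. Chebyshev's inequality for the truncated sum gives $\mathbb P(B_n)\ge1/2$.

The event $B_n$ is independent of $(A_n,A_{n+1},\dots)$. Decomposing according to the last $n\in[N,N']$ at which $A_n$ occurs gives

$$\mathbb P\Big(\bigcup_{n=N}^{N'}(A_n\cap B_n)\Big)\ge\frac12\,\mathbb P\Big(\bigcup_{n=N}^{N'}A_n\Big).$$

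The right side tends to $1/2$ as $N'\to\infty$. So $A_n\cap B_n$ occurs infinitely often with probability at least $1/2$, and for large $n$ it implies both required inequalities. The Hewitt–Savage zero–one law completes the proof. $\square$

**Proof of Corollary 1.** Take $\xi_i=\varepsilon_i^2$, so that $\delta_n=W_n^+/n$. The Marcinkiewicz–Zygmund law states that $W_n=o(n^{1/p})$ a.s. if $1\le p<2$ and $\mathbb E\xi^p<\infty$.

For (i), a finite third moment gives $\delta_n=o(n^{-1/3})$ and $M_n=o(n^{1/3})$ a.s., so Theorem 4(ii) applies. If the third moment is infinite, Lemma B.1 with $p=3/2$ gives $\delta_nM_n\ge1$ infinitely often, so (4) fails.

For (ii), put $p=1+2k/d$. The condition of Theorem 3(i) becomes $W_n^+=o(n^{1/p})$ a.s. For $p<2$, the preceding law and Lemma B.1 show that this is equivalent to $\mathbb E\xi^p<\infty$. For $p\ge2$ it fails, because $\limsup W_n/\sqrt n\ge1$ a.s. This follows from the law of the iterated logarithm if $\mathbb E\xi^2<\infty$, and from Lemma B.1 with exponent 2 otherwise.

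For (iii), the central limit theorem shows that $\eta n^{-1/2}\le\delta_n\le c_1/\log n$ has limiting probability $1/2-O(\eta)$. On this event, Theorem 1(i) eventually gives

$$\|D^\alpha e\|^2\ge c\eta^{1+2k/d}n^{k/d-1/2}\to\infty.$$

Now let $\eta\downarrow0$. $\square$

**Proof of Corollary 2.** The averaged observations satisfy Assumption 2 with variance $\sigma^2/\ell$. If $\varepsilon_{ij}$ are the individual errors, expanding the sample variances gives

$$\Delta_n=-\frac1n\sum_{i=1}^n\frac1{\ell(\ell-1)}\sum_{j\ne j'}\varepsilon_{ij}\varepsilon_{ij'}.$$

This is an average of centered iid variables with variance $2\sigma^4/\{\ell(\ell-1)\}$. If $2k<d$, the law of the iterated logarithm gives $n^{2k/(2k+d)}\delta_n\to0$ a.s. If $2k\ge d$, the central limit theorem shows that this fails even in probability. Theorem 3(i) gives the first claim.

After $n^{-1/2}\log n$ is added, $\Delta_n\to0$ a.s. and $\delta_n=0$ eventually. Theorems 3 and 4 give the second claim. $\square$

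**Proof of Theorem 5.** For (i), let $\eta\le1$. By Theorem 1 with $k=0$, eventually $\|e\|\le\eta n^{-1/4}$ implies $|\Delta_n|\le C(\eta^2n^{-1/2}+r_n)$. The distribution function of $\sqrt n(\|\varepsilon\|_n^2-\sigma^2)$ converges uniformly to a nondegenerate normal one. Since $S_n$ is nonrandom and $r_n=o(n^{-1/2})$, the probability of this event has limit superior at most $C\eta^2$.

For (ii), put $\beta=P_jf_*-f_*$, so that $-\Delta_n=\max_{q\in V_j}\Gamma(\beta+q)$. By (2), Lemma A.1, and (A.9), eventually

$$\|\beta\|_n^2+|\langle\varepsilon,\beta\rangle_n|\le Cr_n.$$

Taking $q=0$ gives $\Delta_n\le Cr_n$. For any $q\in V_j$, (A.8) and the polynomial case of (A.3) give

$$|\langle\varepsilon,q\rangle_n|\le Cr_n^{1/2}\|q\|_n\le Cr_n^{1/2}\|\beta+q\|_n+Cr_n.$$

Hence $\Gamma(\beta+q)\le Cr_n$, and so $|\Delta_n|\le Cr_n$ eventually. Theorem 1 gives the rates, and Theorem 4(ii) gives uniform convergence. $\square$
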